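\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[lem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathsf{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}(I,\mathbb{X})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textsc{A short proof of controllability for measure driven integrodifferential equations with nonlocal conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niang, Ly, Ndiaye and Diop gave a criterion for the exact controllability of a nonlocal, measure driven integrodifferential system in a Banach space. It assumes a controllable linear part with a norm-continuous resolvent operator, a compact nonlocal term, growth and noncompactness bounds, and two smallness conditions. We give a short proof with the same constants. One elementary estimate for a Volterra operator in the supremum norm shows that Darbo's fixed point theorem applies, so that equiregulated sets, Heinz's inequality and M\"onch's theorem are not needed. The proof includes the case of equality in the first smallness condition. When that condition is strict, strong continuity of the resolvent operator suffices.
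\end{abstract}

\noindent\textbf{\textit{Keywords:}} measure differential equations, controllability, resolvent operator, measure of noncompactness.\\
\textbf{\textit{Mathematical Subject Classification:}} 93B05, 34K30, 34K35, 47H08, 26A42.

\section{Introduction}

An evolution equation driven by a measure can have solutions that jump infinitely often in bounded time, and so it is studied in the space of regulated functions. A nonlocal condition, in the sense of Byszewski \cite{Bys}, lets the initial state depend on the whole trajectory. Exact controllability asks whether such a system can be steered to any target.

Cao and Sun \cite{CS} studied this question when the linear part generates an evolution system. Niang, Ly, Ndiaye and Diop \cite{NLND} added a memory term and considered
\begin{equation}\label{sys}
\begin{cases}
\mathrm{d}\zeta(t)=\Big[\A(t)\zeta(t)+\displaystyle\int_0^t\Delta(t,s)\zeta(s)\dd s+\V u(t)\Big]\mathrm{d}t+\delta(t,\zeta(t))\dd h(t),\quad t\in I,\\
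\zeta(0)+g(\zeta)=\zeta_0 .
\end{cases}
\end{equation}
Here $I=[0,a]$, and $\X\neq\{0\}$ and $\mathbb K$ are Banach spaces. The closed operators $\A(t)$ in $\X$ share a domain $\mathsf D(\A)$, on which the operators $\Delta(t,s)$ are also defined. The control $u$ lies in $L^2(I,\mathbb K)$, the operator $\V:\mathbb K\to\X$ is linear and bounded, and $h:I\to\mathbb R$ is nondecreasing and left-continuous.

The only proof of their controllability theorem known to us is the original one. It shows by a six-term estimate that the solution operator has equiregulated range, and then uses three lemmas on equiregulated sets, the integral inequality of Heinz \cite{Heinz} and the nonlinear alternative of M\"onch \cite{Monch}. For differential inclusions with $h(t)=t$ there is another method, based on weak compactness in $L^1$ and semicompact sequences. It was developed by Kamenskii, Obukhovskii and Zecca \cite{KOZ} and applied to controllability in \cite{OZ}, and it needs only strong continuity. Both methods estimate noncompactness at each fixed time and control the dependence on time by a separate argument.

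We estimate noncompactness directly in the supremum norm. The main points are these.
\begin{enumerate}
\item The theorem of \cite{NLND} is deduced from Darbo's theorem and two short lemmas, both proved in full. The first is a Riemann sum approximation. The second is a pigeonhole argument.
\item The growth condition \eqref{cond1} of that theorem allows equality. Step 1 of the proof in \cite{NLND} reaches a contradiction only when the inequality is strict. We prove the theorem as stated, with equality allowed.
\item Norm continuity of the resolvent operator is used only in the case of equality. Thus the strict case also applies to the transport equation of Section \ref{sect4}.
\end{enumerate}

Several ingredients are classical. The choice of control is the usual one in fixed point approaches to controllability, see \cite{QC}, and we define the same solution operator as \cite{NLND}. Lemma \ref{one} is a Volterra version of the fact that an indefinite Bochner integral has relatively compact range \cite{DU}. Lemma \ref{key} is a variant of the M\"onch--Heinz inequality \cite{Monch,Heinz}, and approximation by selections from finitely many values is a familiar way to prove such inequalities, see \cite{KOZ}. Related estimates appear in \cite{KS,Vath98,Vath06}, and \cite{CC} reviews their history. What we contribute is the short direct proof of a version that holds in the supremum norm, for measures with atoms and for uncountable families, together with its use for \eqref{sys}.

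Section \ref{sect2} fixes the notation and proves the two lemmas. Section \ref{sect3} contains the theorem and its proof, and Section \ref{sect4} gives an example.

\section{Preliminaries}\label{sect2}

\subsection{Integrodifferential equations}

Throughout, we assume that the linear part of \eqref{sys} has a resolvent operator $\{\W(t,s):0\le s\le t\le a\}$ in the sense of Grimmer \cite{Grimmer}. This is a family of bounded operators on $\X$ such that, for $x\in\mathsf D(\A)$,
\begin{equation}\label{res}
\begin{aligned}
\partial_t\W(t,s)x&=\A(t)\W(t,s)x+\int_s^t\Delta(t,r)\W(r,s)x\dd r,\\
\partial_s\W(t,s)x&=-\W(t,s)\A(s)x-\int_s^t\W(t,r)\Delta(r,s)x\dd r .
\end{aligned}
\end{equation}
Our proof uses only the following parts of Grimmer's definition: $\W(s,s)$ is the identity, $(t,s)\mapsto\W(t,s)x$ is continuous for every $x\in\X$, and $\|\W(t,s)\|\le L_1$ for some constant $L_1$. In particular $L_1\ge1$.

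\subsection{Regulated functions and measure of noncompactness}

Let $\Reg$ be the Banach space of regulated functions $I\to\X$ with the supremum norm. Its elements are exactly the uniform limits of step functions, where a step may consist of one point. Let $\mu$ be the Lebesgue--Stieltjes measure of $h$ on $[0,a)$, so that $\mu([s,t))=h(t)-h(s)$. As usual, $\int_0^t f\dd h$ means $\int_{[0,t)}f\dd\mu$. We write $\ell$ for Lebesgue measure. All measures are completed, and vector integrals are Bochner integrals.

\begin{definition}
A \emph{mild solution} of \eqref{sys} is a function $\zeta\in\Reg$ with
\[
\zeta(t)=\W(t,0)(\zeta_0-g(\zeta))+\int_0^t\W(t,s)\V u(s)\dd s+\int_0^t\W(t,s)\delta(s,\zeta(s))\dd h(s),\qquad t\in I.
\]
The system is \emph{controllable} on $I$ if, for all $\zeta_0,\zeta_1\in\X$, some $u\in L^2(I,\mathbb K)$ admits a mild solution with $\zeta(a)+g(\zeta)=\zeta_1$.
\end{definition}

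For a subset $D$ of a Banach space, the Hausdorff measure of noncompactness $\lambda(D)$ is the infimum of the numbers $b>0$ such that finitely many balls of radius $b$ cover $D$. It is monotone, it satisfies $\lambda(D+D')\le\lambda(D)+\lambda(D')$, and it vanishes exactly on relatively compact sets. If $T$ is a $k$-Lipschitz map between Banach spaces, then $\lambda(T(D))\le k\lambda(D)$. We use the following standard consequence of Schauder's theorem.

\begin{theorem}[Darbo \cite{Darbo,BG}]\label{darbo}
Let $B$ be a nonempty, closed, bounded, convex subset of a Banach space, and let $\psi:B\to B$ be continuous. If there is $k<1$ such that $\lambda(\psi(D))\le k\lambda(D)$ for all $D\subset B$, then $\psi$ has a fixed point.
\end{theorem}

\subsection{The Volterra operator}

For a finite Borel measure $\nu$ on $[0,a)$ and $f\in L^1(\nu,\X)$, put
\[
(S_\nu f)(t)=\int_{[0,t)}\W(t,s)f(s)\dd\nu(s),\qquad t\in I.
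\]
The map $S_\nu$ is linear, and
\begin{equation}\label{bound}
\|S_\nu f\|_\infty\le L_1\|f\|_{L^1(\nu)} .
\end{equation}

\begin{lem}\label{one}
For each $f\in L^1(\nu,\X)$, the set $\Gamma_f=\{S_\nu(\one_Ef):E\text{ measurable}\}$ is a relatively compact subset of $\Reg$. In particular, $S_\nu f$ is regulated.
\end{lem}

\begin{proof}
By \eqref{bound} and density, we may assume that $f$ is continuous on $I$. Then $G(t,s)=\W(t,s)f(s)$ is uniformly continuous on the triangle $0\le s\le t\le a$. Let $\eta$ be its modulus of continuity for the maximum distance.

Given $\varepsilon>0$, partition $I$ according to the integer part of $\big(t+\nu([0,t))\big)/\varepsilon$. This gives consecutive intervals $I_1,\dots,I_m$, some possibly single points. Each $I_i$ has length at most $\varepsilon$, and $\nu(I_i\cap[0,t))\le\varepsilon$ for $t\in I_i$. Choose $t_i\in I_i$. For $t\in I_i$ and any $E$,
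\[
\Big\|S_\nu(\one_Ef)(t)-\sum_{j<i}\nu(E\cap I_j)\,G(t_i,t_j)\Big\|\le\nu([0,a))\,\eta(\varepsilon)+\varepsilon\max\|G\| .
\]
The sums define a step function of $t$. As $E$ varies, these step functions stay in a bounded subset of one finite-dimensional space. The right side tends to $0$ with $\varepsilon$, so $\Gamma_f$ lies in $\Reg$ and is totally bounded.
\end{proof}

\begin{lem}\label{key}
Let $F\subset L^1(\nu,\X)$ be nonempty, bounded and uniformly integrable, and let $q\in L^1(\nu)$. Suppose that every sequence $(f_k)$ in $F$ satisfies $\lambda(\{f_k(s):k\ge1\})\le q(s)$ for $\nu$-almost every $s$. Then, in $\Reg$,
\[
\lambda(S_\nu F)\le2L_1\int q\dd\nu .
\]
\end{lem}

\begin{proof}
Fix $\rho>2\int q\dd\nu$. We claim that there are $f_1,\dots,f_m\in F$ such that
\begin{equation}\label{net}
\int\min_{j\le m}\|f(s)-f_j(s)\|\dd\nu(s)\le\rho\qquad\text{for all }f\in F.
\end{equation}
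Otherwise we can choose $f_1,f_2,\ldots\in F$ successively so that $d_k(s)=\min_{j<k}\|f_k(s)-f_j(s)\|$ has integral greater than $\rho$ for every $k\ge2$. For almost every $s$ and any $b>q(s)$, finitely many balls of radius $b$ cover the sequence $(f_k(s))$. Only finitely many terms can be the first to enter one of these balls, and every other term has $d_k(s)\le2b$. Hence $(d_k-2q)^+\to0$ almost everywhere. These functions are uniformly integrable, because $d_k\le\|f_k\|+\|f_1\|$. Vitali's convergence theorem now gives $\limsup_k\int d_k\dd\nu\le2\int q\dd\nu<\rho$, a contradiction.

Given $f\in F$, let $E_j$ be the set of $s$ at which $j$ is the first index attaining the minimum in \eqref{net}. Then $\|f-\sum_j\one_{E_j}f_j\|_{L^1(\nu)}\le\rho$. By \eqref{bound}, $S_\nu f$ is within $L_1\rho$ of $\Gamma_{f_1}+\dots+\Gamma_{f_m}$, which is relatively compact by Lemma \ref{one}. Therefore $\lambda(S_\nu F)\le L_1\rho$.
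\end{proof}

\section{Main results}\label{sect3}

The hypotheses are those of \cite{NLND}.
\begin{enumerate}
\item[\textbf{(H1)}]
\begin{enumerate}
\item[(i)] $\|\W(t,s)\|\le L_1$ for $0\le s\le t\le a$.
\item[(ii)] $(t,s)\mapsto\W(t,s)$ is continuous in operator norm for $0\le s<t\le a$.
\end{enumerate}
\item[\textbf{(H2)}] For the map $\delta:I\times\X\to\X$ there are nonnegative $n,U\in L^1(\mu)$ and a continuous nondecreasing $\omega:\mathbb R^+\to\mathbb R^+$, with $\gamma=\liminf_{r\to\infty}\omega(r)/r<\infty$, such that:
\begin{enumerate}
\item[(i)] $\delta(\cdot,x)$ is strongly $\mu$-measurable for every $x$, and $\delta(t,\cdot)$ is continuous for $\mu$-a.e.\ $t$;
\item[(ii)] for $\mu$-a.e.\ $t$, $\|\delta(t,x)\|\le n(t)\omega(\|x\|)$ for all $x\in\X$;
\item[(iii)] for $\mu$-a.e.\ $t$, $\lambda(\delta(t,Q))\le U(t)\lambda(Q)$ for all bounded $Q\subset\X$.
\end{enumerate}
\item[\textbf{(H3)}] The map $g:\Reg\to\X$ is continuous, sends bounded sets to relatively compact sets, and satisfies $\|g(\zeta)\|\le c\|\zeta\|_\infty+d$ with constants $c,d>0$.
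\item[\textbf{(H4)}] The operator $Z:L^2(I,\mathbb K)\to\X$, $Zu=\int_0^a\W(a,s)\V u(s)\dd s$, has a continuous right inverse $Z^{-1}:\X\to L^2(I,\mathbb K)$ such that:
\begin{enumerate}
\item[(i)] $\|\V\|\le L_2$ and $\|Z^{-1}x\|_{L^2}\le L_3\|x\|$ for all $x$, with constants $L_2,L_3>0$;
\item[(ii)] there is a nonnegative $P_Z\in L^1(I)$ such that, for every bounded $Q\subset\X$, we have $\lambda((Z^{-1}Q)(t))\le P_Z(t)\lambda(Q)$ for a.e.\ $t$.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{main}
Suppose that the linear part of \eqref{sys} has a resolvent operator, that \textup{\textbf{(H1)}--\textbf{(H4)}} hold, and that
\begin{gather}
c\big[L_1+L_1L_2L_3a^{1/2}(1+L_1)\big]+L_1\gamma\big[1+L_1L_2L_3a^{1/2}\big]\int_0^an\dd h\le1,\label{cond1}\\
\widetilde L:=\Big(2L_1+4L_1^2L_2\int_0^aP_Z(s)\dd s\Big)\int_0^aU\dd h<1.\label{cond2}
\end{gather}
Then \eqref{sys} is controllable on $I$. If the inequality \eqref{cond1} is strict, then \textup{\textbf{(H1)}(ii)} may be omitted.
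\end{theorem}

\begin{remark}
This contains the main theorem of \cite{NLND} (Theorem 4 of the arXiv version). Condition \textbf{(R)} there serves to provide the resolvent operator, and conditions \textbf{(E1)}--\textbf{(E2)} are not needed. The function written $L$ in the second inequality of \cite{NLND} is the function $U$ of \textbf{(H2)}(iii). In \cite{NLND}, $Z^{-1}$ is introduced with values in $L^2(I,\mathbb K)/\ker Z$. Both \textbf{(H4)}(ii) and the proof there treat $Z^{-1}x$ as an actual control, depending continuously on $x$ and of norm at most $L_3\|x\|$, and we have stated \textbf{(H4)} in that form. We use \textbf{(H4)}(ii) only for countable $Q$, so changing controls on null sets has no effect.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\zeta_0,\zeta_1\in\X$. For $\zeta\in\Reg$ put $f_\zeta(s)=\delta(s,\zeta(s))$ and
\[
\Phi\zeta=\W(\cdot,0)(\zeta_0-g(\zeta))+S_\mu f_\zeta,\qquad
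u_\zeta=Z^{-1}\big[\zeta_1-g(\zeta)-(\Phi\zeta)(a)\big],\qquad
\psi\zeta=\Phi\zeta+S_\ell(\V u_\zeta).
\]
The function $f_\zeta$ is strongly measurable by \textbf{(H2)}(i), since $\zeta$ is a limit of step functions. By \textbf{(H2)}(i)--(ii) and dominated convergence, $\zeta\mapsto f_\zeta$ is continuous from $\Reg$ to $L^1(\mu,\X)$. By \eqref{bound} and Lemma \ref{one}, $\psi$ is therefore a continuous map of $\Reg$ into itself. Since $S_\ell(\V u)(a)=Zu$, we have
\begin{equation}\label{end}
(\psi\zeta)(a)=\zeta_1-g(\zeta).
\end{equation}
So a fixed point of $\psi$ is a mild solution that reaches the target. We verify the two remaining hypotheses of Theorem \ref{darbo} on a ball $B_r=\{\zeta:\|\zeta\|_\infty\le r\}$.

\medskip\noindent\textbf{Step 1:} \emph{$\lambda(\psi(D))\le\widetilde L\,\lambda(D)$ for every $r$ and every nonempty $D\subset B_r$.}

The functions $f_\zeta$, $\zeta\in D$, are dominated by $\omega(r)n$. Evaluation at $s$ is $1$-Lipschitz, so \textbf{(H2)}(iii) gives $\lambda(\{f_\zeta(s):\zeta\in D\})\le U(s)\lambda(D)$ for $\mu$-a.e.\ $s$. Since $g(D)$ is relatively compact, Lemma \ref{key} yields
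\[
\lambda(\Phi(D))\le\kappa:=2L_1\lambda(D)\int_0^aU\dd h .
\]
Hence the set $Q=\{\zeta_1-g(\zeta)-(\Phi\zeta)(a):\zeta\in D\}$ also has $\lambda(Q)\le\kappa$. The family $\V Z^{-1}Q$ is bounded in $L^2$, and so it is uniformly integrable. By \textbf{(H4)}(ii), Lemma \ref{key} applies to it with $\nu=\ell$ and $q=\kappa L_2P_Z$. Adding the two estimates, we get
\[
\lambda(\psi(D))\le\kappa+2L_1L_2\,\kappa\int_0^aP_Z(s)\dd s=\widetilde L\,\lambda(D).
\]

\medskip\noindent\textbf{Step 2:} \emph{$\psi(B_r)\subset B_r$ for some $r>0$.}

Put $p=L_1\big(c+\gamma\int_0^an\dd h\big)$ and $K=L_1L_2L_3a^{1/2}$. Then \eqref{cond1} reads
\begin{equation}\label{short}
p+K(p+c)\le1 .
\end{equation}
Suppose that no ball is invariant. Take $r_k\to\infty$ with $\omega(r_k)/r_k\to\gamma$, and choose $\xi_k\in B_{r_k}$ and $t_k\in I$ with $\|(\psi\xi_k)(t_k)\|>r_k$. We may assume that $t_k\to\tau$. The growth hypotheses give
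\[
\|\Phi\xi_k\|_\infty\le pr_k+o(r_k),\qquad\|u_{\xi_k}\|_{L^2}\le L_3(p+c)r_k+o(r_k).
\]
Also $\|S_\ell(\V u)(t)\|\le L_1L_2t^{1/2}\|u\|_{L^2}$ by the Cauchy--Schwarz inequality. Dividing the inequality $r_k<\|(\psi\xi_k)(t_k)\|$ by $r_k$ and letting $k\to\infty$, we obtain
\[
1\le p+K(p+c)(\tau/a)^{1/2}.
\]
If \eqref{short} is strict, this is already a contradiction, and \textbf{(H1)}(ii) has not been used.

In the case of equality it forces $\tau=a$. The measurable functions
\[
e_k(s)=\big\|\one_{[0,t_k)}(s)\W(t_k,s)-\W(a,s)\big\|,\qquad0\le s<a,
\]
are bounded by $2L_1$ and tend to $0$ at every point, by \textbf{(H1)}(ii). For large $k$ we have $t_k>0$, and dominated convergence gives
\[
\|(\psi\xi_k)(t_k)-(\psi\xi_k)(a)\|\le e_k(0)\|\zeta_0-g(\xi_k)\|+\omega(r_k)\int e_kn\dd\mu+L_2\|e_k\|_{L^2}\|u_{\xi_k}\|_{L^2}=o(r_k).
\]
By \eqref{end}, it follows that $r_k<\|\zeta_1-g(\xi_k)\|+o(r_k)\le cr_k+o(r_k)$, so $c\ge1$. But $c\le p<1$, by $L_1\ge1$ and \eqref{short}. This contradiction completes Step 2.

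\medskip
Since $\widetilde L<1$, Theorem \ref{darbo} gives a fixed point of $\psi$ in $B_r$.
\end{proof}

\section{Example}\label{sect4}

Take $a=1$ and $\X=\mathbb K=L^2(\mathbb R)$. Let $T(t,s)$ be the translation $(T(t,s)z)(x)=z(x+b(t)-b(s))$, where $b(t)=t+t^2/2$. Fix a unit vector $v\in\X$, and consider the transport equation with memory
\begin{equation}\label{exple}
\begin{cases}
\mathrm{d}\zeta(t)=\Big[(1+t)\partial_x\zeta(t)-\pi^2\displaystyle\int_0^tT(t,s)\zeta(s)\dd s+u(t)\Big]\mathrm{d}t+\tfrac18\sin(\zeta(t))\dd h(t),\\
\zeta(0)+\tfrac18\|\zeta(\tfrac12)\|^{1/2}\,v=\zeta_0 .
\end{cases}
\end{equation}
Here $\mathsf D(\A)=H^1(\mathbb R)$, and $\mu$ has an atom of mass $2^{-k}$ at $1-2^{-k}$ for each $k\ge1$ and no other mass. Its total mass is $1$.

Differentiation shows that $\W(t,s)=\cos(\pi(t-s))\,T(t,s)$ satisfies \eqref{res}. This resolvent operator is strongly continuous, with $L_1=1$. It is not norm-continuous, because distinct translations are at distance $2$ from each other. We check the other hypotheses.
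\begin{enumerate}
\item[(a)] The map $z\mapsto\frac18\sin z$ is $\frac18$-Lipschitz and vanishes at $0$. So \textbf{(H2)} holds with $n=U=\frac18$, $\omega(r)=r$ and $\gamma=1$.
\item[(b)] The nonlocal term is continuous and takes values in a line. So \textbf{(H3)} holds with $c=d=\frac18$.
\item[(c)] The formula $(Z^{-1}z)(s)=2\cos(\pi(1-s))\,T(1,s)^{-1}z$ defines a right inverse of $Z$. So \textbf{(H4)} holds with $L_2=1$, $L_3=\sqrt2$ and $P_Z(s)=2|\cos\pi s|$, whose integral is $4/\pi$.
\end{enumerate}
The left sides of \eqref{cond1} and \eqref{cond2} are $(2+3\sqrt2)/8$ and $(2+16/\pi)/8$. Both are less than $1$, so \eqref{exple} is controllable on $[0,1]$ by the last assertion of Theorem \ref{main}.

\section{Conclusion}

Under \textbf{(H1)}--\textbf{(H4)} and \eqref{cond2}, two applications of Lemma \ref{key} show that the solution operator of \eqref{sys} is a strict set contraction on bounded sets of regulated functions. Condition \eqref{cond1} supplies an invariant ball, and Darbo's theorem gives controllability. Norm continuity of the resolvent operator enters only when equality holds in \eqref{cond1}. We have not determined whether it can be removed in that case too.

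\end{document}
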